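# SELECTING REGRESSION MODEL BY DIVISIONS OF THE DATA: HOW MANY OBSERVATIONS AND HOW MANY DIVISIONS ARE NEEDED

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fitted regression model can be checked by dividing the observations into two halves and comparing the two distributions of residuals. We determine what this method can detect when the division is chosen in the best possible way from the design. The model has $n$ observations and $p\to\infty$ independent standard normal carriers, with $p\le n$ and $\log n=o(p)$. For normal errors with variance $\sigma^2$ there is an abrupt change at $n$ of order $p^2$. If $n/p^2\to0$, no division and no distribution-free test based on the two samples of residuals is consistent against all fits beyond a fixed distance from the true coefficients, however large that distance is. If $n\ge C_0p^2$, the critical distance is $\sigma(p/n)^{1/4}$, and one division attains it. For $p^{1+\gamma}\le n=o(p^2)$, $\gamma>0$, we also find the number of divisions needed when each is evaluated separately. It is of order $\sqrt n$, regardless of $p$. The lower bound on this number holds for quadratic two-sample statistics. The upper bound compares the first two moments and assumes a finite fourth moment of the errors.

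**AMS Subject Classification:** 62J05, 62J20, 62G10, 60B20.

**Key words and phrases:** Diagnostics and choice of model, diversity of estimates, homogeneity of residuals, ellipsoid fitting, permutation mixtures.

## INTRODUCTION

Robust estimators applied to the same data can return very different regression models (Víšek [14]). To decide among them, Víšek [15] proposed to divide the data into halves, to estimate the density of residuals in each half, and to reject a model when the two estimates differ. He found the limit distribution of a Hellinger-type statistic under the true model. He left open how to choose the division, and he noted that a factor space of higher dimension may call for several divisions. The method is useful only if wrong models are rejected, so these questions are essential.

The same principle is now used elsewhere. Equality of residual distributions across environments underlies invariant causal prediction (Peters et al. [9]) and identification by independent instruments (Saengkyongam et al. [10]). Model checks on data-dependent partitions are studied by Delgado and Raiola [4]. We know of no earlier bound on the power of residual comparisons that holds for all divisions of a design.

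For normal carriers, a hyperplane cannot reveal an error of the coefficients parallel to it. A curved division does better. If we separate the short rows of the design from the long ones, a wrong fit tends to inflate the residuals more in the second half. One might hope that a division tailored to the observed design works as soon as $n$ is large compared with $p$, as the classical $F$-test does.

We show that this is false. For $p\to\infty$ standard normal carriers and divisions that depend only on the design, the results are as follows.

* For normal errors and $n=o(p^2)$, every division and every distribution-free comparison of the halves fails to be consistent at every fixed distance (Theorem 1).
* For normal errors and $n\ge C_0p^2$, the critical distance is $\sigma(p/n)^{1/4}$ (Theorems 1 and 2).
* For $p^{1+\gamma}\le n=o(p^2)$, the number of separately evaluated divisions that is needed is of order $\sqrt n$. Necessity is proved for quadratic statistics, and sufficiency for errors with a finite fourth moment (Theorems 3 and 4).

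The reason is geometric. When $n=o(p^2)$, the rows of the design lie very nearly on an ellipsoid. A random error of the coefficients, with covariance adapted to this ellipsoid, adds nearly the same variance to almost every residual. It then looks like additional homogeneous noise.

Ellipsoid fitting and its dual description are studied in Saunderson et al. [11]. Exact fits for $n\le cp^2$ were obtained by Hsieh et al. [7], Tulsiani and Wu [12] and Bandeira et al. [2], and approximate fits were studied by Bandeira and Maillard [1]. We need a version that holds simultaneously on all subspaces of codimension $o(\sqrt n)$, and we prove it in Lemma 3. To pass from particular statistics to all tests we use the permanent method of Han and Niles-Weed [6]. Projections of a high-dimensional sample with no chosen division are treated by Diaconis and Freedman [5] and Bickel et al. [3].

## 1. DIVISIONS AND TEST STATISTICS

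We consider the model
$$Y_i=X_i^T\beta^0+e_i,\qquad i=1,\dots,n,$$
where $n$ is even. The rows $X_i^T$ of the design matrix $X$ are independent $N(0,I_p)$ vectors. The errors are i.i.d.  and independent of $X$. A known covariance matrix of the carriers can be removed by standardization. Throughout,
$$p\to\infty,\qquad p\le n,\qquad \log n=o(p).$$
For a fit $\beta$ put $v=\beta^0-\beta$. Its residuals are $r_i=e_i+X_i^Tv$.

A *division* is a vector $s\in\{-1,1\}^n$ with $\sum s_i=0$. We also consider partitions of $\{1,\dots,n\}$ into several cells. Divisions and partitions may depend on $X$ in any way, but not on the responses.

A *partition test* is a function of $X$ and $r=(r_1,\dots,r_n)$, with values in $[0,1]$, which is invariant under permutations of the residuals within each cell. It has *level* $\alpha$ if, for given $X$, its expectation is at most $\alpha$ whenever the residuals are i.i.d. with a density. Its *power* at $v$ is its expectation, given $X$, for $r=e+Xv$. Any two-sample statistic calibrated by permutations gives such a test. This includes the statistic of [15] with any bandwidth.

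For a measurable map $\Phi$ from $R$ into a separable Hilbert space, the *quadratic statistic* of a division is
$$T_s(\beta)=\frac1n\Big\|\sum_i s_i\Phi(r_i)\Big\|^2 .$$
For i.i.d. residuals its mean is $\operatorname{Var}\Phi(r_1)=E\|\Phi(r_1)-E\Phi(r_1)\|^2$. For a family of divisions $s^1,\dots,s^m$ we shall also use
$$Q(\beta)=\frac1m\sum_{j=1}^m\left\{\frac{(\sum_i s_i^jr_i)^2}{n\hat\sigma^2}+\frac{(\sum_i s_i^jr_i^2)^2}{n\hat\sigma^4}\right\},\qquad \hat\sigma^2=\frac1n\sum_i r_i^2 .$$

The Euclidean norm is $|\cdot|$. The operator, Frobenius and nuclear norms of a matrix are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The entrywise product is $\circ$, and $J$ is the matrix of ones. We use two classical facts on entrywise products:

* if $S\succeq0$, then $\|A\circ S\|\le\|A\|\max_iS_{ii}$;
* if $0\preceq A\preceq A'$, then $A^{\circ k}\preceq A'^{\circ k}$.

We write $\zeta$ for a standard normal variable independent of everything else, $\varphi_c$ for the density of $N(0,c)$, and $h_k$ for the orthonormal Hermite polynomials. Standard inequalities (Gaussian concentration, Poincaré, Bernstein, Chevet, contraction) are used freely; see [8] and [13].

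## 2. POWER OF TEST STATISTICS

**THEOREM 1.** *Let the errors be $N(0,\sigma^2)$, and fix $D>0$ and $\rho>0$. Suppose that either*

(i) *$n/p^2\to0$ and $\delta_n=D\sigma$, or*

(ii) *$n\ge p^2$ and $\delta_n=D\sigma(p/n)^{1/4}$.*

*Then there is a constant $C=C(D,\rho)$ such that, with probability tending to one, the design has the following property. For every partition into cells of at least $\rho n$ observations there is a vector $v$ with $|v|\ge\delta_n$ at which every partition test of level $\alpha$ has power at most $C\sqrt\alpha$.*

**Remark 1.** If the level tends to zero, so does the power at $v$. The theorem extends to errors $e_i'+\sigma\zeta_i$ with an arbitrary independent component $e_i'$. Indeed, averaging a partition test over added i.i.d. variables $e_i'$ gives a partition test of the same level.

The proof needs several lemmas. Put
$$G=\frac{XX^T}p,\qquad d_i=\frac{|X_i|^2}p-1,\qquad M(w)=\sum_iw_i(X_iX_i^T-I).$$
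With probability tending to one,
$$\|G\|\le 9n/p,\qquad \max_i|d_i|=o(1),\qquad |d|^2\le3n/p. \tag{2.1}$$
In statements about the design, $o(1)$ stands for a deterministic sequence. We take the following result from [2].

**ASSERTION 1** (Bandeira, Maillard, Mendelson and Paquette). *Let $\omega_1,\dots,\omega_n$ be independent and uniform on the unit sphere of $R^p$, and let $\Theta_{ij}=(\omega_i^T\omega_j)^2$. If $n\to\infty$ and $n/p^2\to0$, then $\|\Theta-E\Theta\|\to0$ in probability.*

**LEMMA 1.** *Let $n/p^2\to0$. With probability tending to one, for all $w\in R^n$,*
$$w^TG^{\circ2}w\le(1+o(1))|w|^2\ \text{ if }\sum w_i=0,\qquad \|G^{\circ3}\|\le1+o(1), \tag{2.2}$$
$$|\operatorname{tr}M(w)|\le\sqrt{3np}\,|w|,\qquad \|M(w)\|_F\le2p|w|. \tag{2.3}$$

Proof. Take $\omega_i=X_i/|X_i|$ and $\Lambda=\operatorname{diag}(1+d_i)$. Since $E\Theta=(1-1/p)I+J/p$, the matrix $S=\Lambda(\Theta-J/p)\Lambda$ has norm $1+o(1)$. We have
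$$G^{\circ2}=S+\Lambda J\Lambda/p,\qquad G^{\circ3}=S\circ G+\Lambda G\Lambda/p.$$
If $\sum w_i=0$, then $w^T\Lambda J\Lambda w=(w^Td)^2$. So (2.2) follows from (2.1). Next, $\operatorname{tr}M(w)=p\,w^Td$. Separating the traceless part gives $\|M(w)\|_F^2=p^2w^TSw+p(w^Td)^2$, which proves (2.3). ∎

**LEMMA 2.** *Let $n/p^2\to0$. There is an absolute constant $c_0\in(0,1]$ such that, with probability tending to one,*
$$\|M(w)\|_*\ge c_0\,p\,n^{1/4}|w|\qquad\text{whenever }\max_i|w_i|\le n^{-1/4}|w|.$$

Proof. Put $\ell=\sqrt n$, so that $\ell=o(p)$. Fix a unit vector $w$ with $\max w_i^2\le1/\ell$, and write $M=M(w)$.

The centred matrices $W_i=X_iX_i^T-I$ satisfy $EW_i^2=(p+1)I$ and $E\operatorname{tr}W_i^4\le Cp^4$. Moreover $|\operatorname{tr}W_iW_jW_iW_j|\le\operatorname{tr}W_i^2W_j^2$. Hence
$$E\operatorname{tr}M^2=p(p+1),\qquad E\operatorname{tr}M^4\le Cp^4\sum_i w_i^4+3p(p+1)^2\le C'p^4/\ell .$$
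Hölder's inequality gives
$$E\|M\|_*\ge\frac{(E\operatorname{tr}M^2)^{3/2}}{(E\operatorname{tr}M^4)^{1/2}}\ge4c_0p\sqrt\ell .$$

Replace each $X_i$ by its projection onto the ball of radius $\sqrt{2p}$. This changes nothing on the event (2.1). It changes the last expectation by at most $\sqrt n\,E(|X_1|^2-2p)_+=o(1)$.

Since $\|xx^T-yy^T\|_*\le(|x|+|y|)|x-y|$, the modified nuclear norm is a $\sqrt{8p}$-Lipschitz function of $X$ in the Frobenius norm. By Gaussian concentration, it is smaller than $2c_0p\sqrt\ell$ with probability at most $e^{-cp\ell}$.

Take a net of the admissible unit vectors with mesh $\frac12c_0\sqrt{\ell/p}$. The logarithm of its size is at most
$$\ell^2\log\big(C\sqrt{p/\ell}\big)=o(p\ell).$$
So the lower bound $2c_0p\sqrt\ell$ holds on the whole net with probability tending to one. By (2.3), $\|M(w-w')\|_*\le2p^{3/2}|w-w'|$. Passing from the net to all admissible unit vectors therefore costs at most $c_0p\sqrt\ell$. ∎

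**LEMMA 3.** *Let $n/p^2\to0$ and $m=o(\sqrt n)$. With probability tending to one, every subspace $V\subset R^p$ of codimension at most $m$ contains the range of a matrix $B\succeq0$ such that*
$$\operatorname{tr}B=1,\qquad \|B\|\le\frac{1+o(1)}p,\qquad \sum_i|X_i^TBX_i-1|=o(\sqrt n).$$
*The bounds do not depend on $V$.*

Proof. Let $P$ be the orthogonal projection onto $V$. Put
$$\mu=m+n/p=o(\sqrt n),\qquad \varepsilon=7c_0^{-1}(\mu/\sqrt n)^{1/2}\to0 .$$
Let $\mathcal B$ consist of the matrices $P+A$ with $A$ symmetric, $A=PAP$ and $\|A\|\le\varepsilon$. By the minimax theorem,
$$\min_{B'\in\mathcal B}\sum_i|X_i^TB'X_i-\operatorname{tr}B'|=\max_{w\in[-1,1]^n}\big\{\operatorname{tr}PM(w)-\varepsilon\|PM(w)P\|_*\big\}. \tag{2.4}$$

Write $M=M(w)$. By (2.3),
$$|\operatorname{tr}PM|\le|\operatorname{tr}M|+\sqrt m\,\|M\|_F\le4p\sqrt\mu\,|w|.$$
The matrix $M-PMP$ has rank at most $2m$ and Frobenius norm at most $\|M\|_F$. Its nuclear norm is therefore at most $3p\sqrt\mu\,|w|$. So the expression in braces is at most
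$$7p\sqrt\mu\,|w|-\varepsilon\|M\|_* .$$

If $|w|\ge n^{1/4}$, Lemma 2 applies and this quantity is not positive. Otherwise it is at most $7p\sqrt\mu\,n^{1/4}\le\varepsilon p\sqrt n$. Thus (2.4) is at most $\varepsilon p\sqrt n$. Divide a minimizer by its trace, which is $(1+o(1))p$. ∎

For such a matrix $B$ let $u\sim N(0,B)$ be independent of the errors, and put
$$Z=Xu,\qquad \Gamma=XBX^T.$$
With the design fixed, $Z\sim N(0,\Gamma)$. We have $E|u|^2=1$, $\operatorname{Var}|u|^2\le2\|B\|\to0$, and
$$\Gamma\preceq(1+o(1))G,\qquad \max_i\Gamma_{ii}\le1+o(1),\qquad \sum_i|\Gamma_{ii}-1|=o(\sqrt n). \tag{2.5}$$
If $V$ is orthogonal to $X^Tw$, then $\Gamma w=0$.

**LEMMA 4.** *Let (2.2) and (2.5) hold, and fix $\eta\in(0,1]$. For a function $g$ with values in a separable Hilbert space put*
$$a_k=Eg(\zeta)h_k(\zeta),\qquad N^2=\sup_{0\le c\le1+\eta}E\|g(\sqrt c\,\zeta)\|^2 ,$$
*and assume $N<\infty$. Let $w\in[-1,1]^n$ satisfy $\Gamma w=0$. If $\sum w_i=0$, or if $a_0=a_2=0$, then*
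$$E\Big\|\sum_iw_ig(Z_i)\Big\|^2\le|w|^2\operatorname{Var}g(\zeta)+o(n)N^2 ,$$
*where $o(n)$ does not depend on $g$ or $w$.*

Proof. By (2.5) we can choose $\eta_n\to0$ so that $|\Gamma_{ii}-1|\le\eta_n$ for all but $o(\sqrt n)$ indices. Call the indices satisfying this bound regular. The other indices contribute $o(\sqrt n)N$ to the $L^2$-norm of the sum, so it is enough to treat the regular ones.

For regular $i$ expand
$$g(Z_i)=\sum_ka_{ik}h_k\big(Z_i/\sqrt{\Gamma_{ii}}\big).$$
Let $\tilde\Gamma$ be the correlation matrix of the regular $Z_i$. The second moment of the regular sum is $\sum_k t_k$, where
$$t_k=\sum_{i,j}w_iw_j\langle a_{ik},a_{jk}\rangle\tilde\Gamma_{ij}^k .$$

For $|c-1|\le\eta/2$ and $k\le2$,
$$\Big|\frac{\partial}{\partial c}\big\{c^{-k/2}h_k(z/\sqrt c)\varphi_c(z)\big\}\Big|\le C_\eta\,\varphi_{1+\eta}(z). \tag{2.6}$$
Put $b_{ik}=\Gamma_{ii}^{-k/2}a_{ik}$ for regular $i$, and $b_{ik}=0$ otherwise. By (2.6), $\|b_{ik}-a_k\|\le C_\eta|\Gamma_{ii}-1|N$ for regular $i$ and $k\le2$. Hence $\sum_{i=1}^n\|b_{ik}-a_k\|=o(\sqrt n)N$.

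The triangle inequality for the seminorm defined by $\Gamma^{\circ k}$, with $\Gamma^{\circ0}=J$, gives
$$\sqrt{t_k}\le\|a_k\|\,(w^T\Gamma^{\circ k}w)^{1/2}+o(\sqrt n)N,\qquad k=0,1,2.$$
The first term vanishes for $k=0,1$. For $k=2$ it either vanishes or, by (2.2), is at most $(1+o(1))\|a_2\||w|$.

For $k\ge3$ we have $\|\tilde\Gamma^{\circ k}\|\le\|\tilde\Gamma^{\circ3}\|\le1+o(1)$. Apply (2.6) with $k=0$ to $\|g\|^2$ and subtract the first three squared coefficients. This gives, for regular $i$,
$$\sum_{k\ge3}\|a_{ik}\|^2=\sum_{k\ge3}\|a_k\|^2+o(1)N^2 .$$
Thus $\sum_{k\ge3}t_k\le|w|^2\sum_{k\ge3}\|a_k\|^2+o(n)N^2$. Adding the bounds proves the lemma. ∎

The next lemma follows the method of [6]. We allow the reference density to differ from the average density.

**LEMMA 5.** *Let $f_1,\dots,f_\nu$ be densities with average $\bar f$, and let $q>0$ be a density. Suppose that the numbers $A_{ij}=\int f_if_j/q$ are finite. Let $\lambda_0\ge\lambda_1\ge\dots$ be the eigenvalues of $A/\nu$, and assume $\lambda_1<1$. Draw one observation independently from each $f_i$ and permute them at random. The likelihood ratio $\mathcal L$ of this sample with respect to $q^{\otimes\nu}$ satisfies*
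$$E_{q^{\otimes\nu}}\mathcal L^2\le\exp\Big\{\frac{\nu\chi^2+\operatorname{tr}(A/\nu)-1}{1-\lambda_1}\Big\},\qquad \chi^2=\int\frac{(\bar f-q)^2}{q}.$$

Proof. The operator $S=\nu^{-1}\sum(f_i/q)\otimes(f_i/q)$ on $L^2(q)$ has the same nonzero eigenvalues as $A/\nu$. It satisfies $\langle1,S1\rangle=1$ and $\|S1\|^2=1+\chi^2$. Thus $\lambda_0\ge1$. Since $(S-\lambda_0)(S-\lambda_1)\succeq0$, we also have
$$(\lambda_0-1)(1-\lambda_1)\le\chi^2.$$

Expanding the square gives $E\mathcal L^2=\operatorname{per}(A)/\nu!$. Let $\xi$ be a circular complex normal vector with covariance $A$. Wick's formula and the arithmetic–geometric mean inequality give
$$\operatorname{per}A=E\prod_i|\xi_i|^2\le E(|\xi|^2/\nu)^\nu=\nu!\sum_{k_0+k_1+\dots=\nu}\ \prod_j\lambda_j^{k_j}.$$
The last sum is at most $\lambda_0^\nu\prod_{j\ge1}(1-\lambda_j)^{-1}$. Now use $\lambda_0\le e^{\lambda_0-1}$ and $-\log(1-\lambda_j)\le\lambda_j/(1-\lambda_1)$. ∎

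**Proof of Theorem 1.** We may take $\sigma=1$. Fix a design satisfying (2.1) and, in case (i), Lemmas 1–3 with $m=\lfloor1/\rho\rfloor$. Fix a partition. Let $V$ be the orthogonal complement of the vectors $X^T1_I$, where $I$ runs over the cells.

In case (i) take $B$ from Lemma 3. In case (ii) take $B=P/\dim V$, where $P$ projects onto $V$. Define $u$, $Z$ and $\Gamma$ as above, and put $\delta=2\delta_n$ and $v=\delta u$. Then $|v|\ge\delta_n$ with probability tending to one. The symbols $O_p$ and $o_p$ below refer to $u$, and they are uniform over the designs and partitions considered.

Let
$$q=\varphi_{1+\delta^2},\qquad \kappa=\frac{\delta^2}{1+\delta^2},\qquad H_k(y)=h_k\big(y/\sqrt{1+\delta^2}\big).$$
Given $u$, the residuals are independent with densities $f_i=\varphi_1(\cdot-\delta Z_i)$. Mehler's formula gives
$$\frac{f_i}q=\sum_k\kappa^{k/2}h_k(Z_i)H_k,\qquad \sum_kt^kh_k^2(z)=\frac{e^{tz^2/(1+t)}}{\sqrt{1-t^2}}\quad(0\le t<1). \tag{2.7}$$

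Fix a cell, of size $\nu\ge\rho n$, and denote averages over it by a bar. In both cases $\|\Gamma\|\le Cn/p$. The Gaussian Poincaré inequality therefore gives, for any polynomial $\pi$,
$$\operatorname{Var}\overline{\pi(Z)}\le\frac Cp\max_iE\pi'(Z_i)^2 . \tag{2.8}$$

We shall find a density $q^*$, depending on $u$ but common to all cells, for which the quantities in Lemma 5 satisfy
$$\nu\chi^2=O_p(1),\qquad \operatorname{tr}(A/\nu)=O_p(1),\qquad \lambda_1\le\kappa+o_p(1). \tag{2.9}$$

*Case* (i). Here $\kappa<1$ is fixed. Apply Lemma 4 to $w=1_I$ and to the $L^2(q)$-valued function
$$g(z)=\sum_{k\ne0,2}\kappa^{k/2}h_k(z)H_k.$$
By (2.7), $N$ is finite if $1+\eta<(1+\kappa)/(2\kappa)$. Apply Lemma 4 also to $w=1_I-(\nu/n)\mathbf 1$ and $g=h_2$. Together these give
$$\|\bar f/q-1-bH_2\|_{L^2(q)}=O_p(n^{-1/2}),\qquad b=\frac\kappa n\sum_{i=1}^nh_2(Z_i).$$
By (2.5) and (2.8), $b=O_p(p^{-1/2})$.

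Put $K=p/\sqrt n\to\infty$ and
$$q^*=q\,\frac{1+bH_2+Kb^2H_2^2}{1+Kb^2}.$$
The numerator is at least $1-1/(4K)$, and $Kb^2=O_p(n^{-1/2})$. Hence $q^*$ is a density, $q^*\ge(1-o_p(1))q$, and
$$\|q^*/q-1-bH_2\|_{L^2(q)}=O_p(n^{-1/2}).$$
This proves the first part of (2.9). It also shows that $A\preceq(1+o_p(1))A^0$, where
$$A^0_{ij}=\sum_k\kappa^kh_k(Z_i)h_k(Z_j).$$

Split this series at a fixed index $k_0$. After division by $\nu$, the first part has the same nonzero eigenvalues as the matrix
$$\big(\kappa^{(k+l)/2}\,\overline{h_k(Z)h_l(Z)}\big)_{k,l\le k_0}.$$
By (2.5) and (2.8), this matrix tends in probability to $\operatorname{diag}(1,\kappa,\dots,\kappa^{k_0})$. The second part is positive semidefinite. By (2.7), its expected trace after division by $\nu$ is at most $C(\kappa/t)^{k_0}$, for any fixed $t\in(\kappa,1)$. Letting $k_0\to\infty$ gives the rest of (2.9).

*Case* (ii). Now $\kappa\to0$ and $\kappa^2=O(p/n)$. Take $q^*=q$. For large $n$ we have $\Gamma_{ii}\le2$. Since $V$ has bounded codimension, (2.1) gives $\sum|\Gamma_{ii}-1|=O(n/\sqrt p)$.

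By (2.7) with $t=1/4$, we have $Eh_k^2(Z_i)\le C4^k$. The generating function of the Hermite polynomials shows that $Eh_k(Z_i)=0$ for odd $k$, and that $|Eh_k(Z_i)|\le|\Gamma_{ii}-1|^{k/2}$ for even $k$. Finally $\bar Z=0$, because $\Gamma1_I=0$. Using (2.8), we obtain
$$E\chi^2=\sum_{k\ge2}\kappa^kE\big(\overline{h_k(Z)}\big)^2\le\frac Cp\sum_{k\ge2}k(4\kappa)^k=O(1/n).$$
Also $\lambda_1\le\operatorname{tr}(A/\nu)-1$, and the right-hand side has mean $O(\kappa)$. This proves (2.9).

In both cases there is therefore a value of $u$ for which $|v|\ge\delta_n$ and the bound of Lemma 5 is at most a constant in every cell. Fix this value. Random permutations within the cells do not change the expectation of a partition test. The likelihood ratio of the permuted residuals with respect to $(q^*)^{\otimes n}$ is the product of the ratios for the cells, so its second moment is at most $C^2$. Under $(q^*)^{\otimes n}$ the test has mean at most $\alpha$. By the Schwarz inequality its power at $v$ is at most $C\sqrt\alpha$. ∎

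We now show that the bound in case (ii) is attained.

**THEOREM 2.** *Let $Ee_1=0$, $Ee_1^4<\infty$ and $n\ge C_0p^2$, where $C_0$ is a sufficiently large absolute constant. Put $s_i=1$ for the $n/2$ longest rows of $X$, and $s_i=-1$ for the others. Reject a fit when*
$$\Big(\sum_is_ir_i^2\Big)^2>t_n\sum_ir_i^4 .$$
*This test has level $2/t_n$. If $t_n\to\infty$ and $t_n=o\big((n/p)\min(1,\delta_n^4)\big)$, the infimum of its power over $|v|\ge\delta_n$ tends to one in probability. If moreover $\delta_n\sqrt n/p\to\infty$, then with probability tending to one it rejects all fits with $|v|\ge\delta_n$ simultaneously.*

Proof. For i.i.d. residuals, condition on their unordered values. The conditional mean of $(\sum s_ir_i^2)^2$ is at most $\frac n{n-1}\sum r_i^4$, which gives the level.

Next condition on the lengths $|X_i|$. They determine $s$ and are independent of the directions. The matrix $M(s)=\sum s_iX_iX_i^T$ then has mean $p^{-1}\sum s_i|X_i|^2\,I$.

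With probability tending to one, fixed positive fractions of the $|X_i|^2$ lie below $p-\sqrt p$ and above $p+\sqrt p$. The sum $\sum s_i|X_i|^2$ equals the sum of absolute deviations from the median, so it is at least $cn\sqrt p$. Bernstein's inequality on a net of the sphere bounds the deviation of $M(s)$ from its conditional mean by $C\sqrt{np}$. For large $C_0$ we get, with probability tending to one,
$$M(s)\succeq c'\frac n{\sqrt p}\,I .$$

By Chevet's inequality and Gaussian concentration, $\sum(X_i^Tv)^4\le Cn|v|^4$ for all $v$, with probability tending to one. Hence $(\sum r_i^4)^{1/2}=O_p(\sqrt n)(1+|v|^2)$ simultaneously in $v$. Finally,
$$\sum_is_ir_i^2=v^TM(s)v+2v^T\sum_is_ie_iX_i+\sum_is_ie_i^2 .$$
The last term is $O_p(\sqrt n)$. For each $v$, the middle term has conditional second moment at most $Cn|v|^2$. By the condition on $t_n$, the first term dominates $\sqrt{nt_n}\,(1+|v|^2)$ uniformly in $|v|\ge\delta_n$. This proves the claim about the power.

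The middle term is also $O_p(\sqrt{np})|v|$ simultaneously in $v$. This is negligible compared with the first term when $\delta_n\sqrt n/p\to\infty$, which proves the last claim. ∎

**Remark 2.** Call a test consistent at distance $\delta_n$ if its level tends to zero and its smallest power over $|v|\ge\delta_n$ tends to one in probability. Let the errors be normal. For $n\ge C_0p^2$, a consistent test based on two halves exists if and only if $\delta_n/(p/n)^{1/4}\to\infty$. For $n=o(p^2)$, none exists for any bounded $\delta_n$. The last statement of Theorem 2 also covers fits computed from the same data.

It remains to see how many divisions are needed below $n\asymp p^2$. The next theorem allows arbitrary errors and arbitrary distances.

**THEOREM 3.** *Let $n/p^2\to0$ and $m=o(\sqrt n)$. There is a sequence $\varepsilon_n\to0$ such that, with probability tending to one, the design has the following property. For any $m$ divisions there is a centred normal vector $u$, independent of the errors, with $E|u|^2=1$ and $\operatorname{Var}|u|^2\le\varepsilon_n$, such that*
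$$E\,T_s(\beta^0-\delta u)\le\operatorname{Var}\Phi(e_1+\delta\zeta)+\varepsilon_n\sup_{0\le c\le2}E\|\Phi(e_1+\delta\sqrt c\,\zeta)\|^2 .$$
*The expectation on the left is conditional on the design. The inequality holds for each of the $m$ divisions, every error distribution, every $\delta>0$, and every $\Phi$ for which the supremum is finite.*

The first term on the right is exactly the mean of $T_s$ at the *true* coefficients in a model with errors distributed as $e_1+\delta\zeta$.

Proof. Apply Lemma 3 to the orthogonal complement of $X^Ts^1,\dots,X^Ts^m$. Put $g(z)=E\Phi(e_1+\delta z)$ and $\psi(z)=\operatorname{Var}\Phi(e_1+\delta z)$. Conditioning on $Z$ gives
$$nET_s=E\Big\|\sum_is_ig(Z_i)\Big\|^2+\sum_iE\psi(Z_i).$$
Let $N^2$ be the supremum in the theorem. By Lemma 4 with $\eta=1$, the first term is at most $n\operatorname{Var}g(\zeta)+o(n)N^2$. By (2.5), and (2.6) with $k=0$, the second term is $nE\psi(\zeta)+o(n)N^2$. Finally, $\operatorname{Var}g(\zeta)+E\psi(\zeta)=\operatorname{Var}\Phi(e_1+\delta\zeta)$. ∎

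**THEOREM 4.** *Let $\sigma^2=Ee_1^2>0$, $Ee_1^4<\infty$, and $p^{1+\gamma}\le n=o(p^2)$ for a fixed $\gamma>0$. For every family of divisions, $Q(\beta^0)=O_p(1)$. Moreover:*

(i) *If $m=o(\sqrt n)$, then for every family of $m$ divisions and every fixed $\delta>0$,*
$$\inf_{|\beta-\beta^0|\ge\delta}Q(\beta)=O_p(1).$$

(ii) *If $m/\sqrt n\to\infty$, there is a family of at most $m$ divisions for which this infimum tends to infinity in probability for every fixed $\delta>0$.*

Proof. Put $\tau^2=\sigma^2+|v|^2$. Since $\|X^TX/n-I\|=o_p(1)$ and $|X^Te|/n=o_p(1)$, we have $\hat\sigma^2=(1+o_p(1))\tau^2$ uniformly in $v$. The claim about $Q(\beta^0)$ follows from Markov's inequality. Part (i) follows in the same way from Theorem 3, with $\Phi(y)=(y,y^2)$ and with $2\delta$ in place of $\delta$.

For (ii) put
$$L=\lceil6/\gamma\rceil,\qquad k=\big\lfloor\min\{m/(L+2),\,n^{3/4}\}\big\rfloor,\qquad S=\{1,\dots,k\}.$$
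Then $k/\sqrt n\to\infty$ and $k=o(n)$. We use $kL$ divisions to verify the fitted values on $S$, and $2k$ divisions to compare $S$ with the other observations.

*The first group.* Let $a=\sqrt{2/\pi}$ and $\eta=(p/n)^{1/3}$. By symmetrization and contraction, the following holds with probability tending to one. For all unit vectors $z$ and all $|b|\le3$, the average of $|X_i^Tz-b|$ is within $\eta$ of $E|\zeta-b|$, which is at least $a$.

Let $s(z)$ divide the observations at the median of $X_i^Tz$. This median has absolute value at most $2(a+\eta)\le3$. Hence
$$z^TX^Ts(z)\ge n(a-\eta),\qquad |X^Ts(z)|\le n(a+\eta).$$
So the angle between $z$ and $X^Ts(z)$ has sine at most $C\sqrt\eta\le Cp^{-\gamma/6}$.

Start with $x=X_i$ for some $i\in S$, and subtract from $x$ its projection onto $X^Ts(x/|x|)$. Repeat this with the remainder, $L$ times in all, using any division if the remainder vanishes. We obtain divisions $s^{i1},\dots,s^{iL}$ such that
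$$\Big|X_i-\sum_{l=1}^Lc_{il}X^Ts^{il}\Big|=o(1),\qquad \sum_lc_{il}^2\le\frac{Cp}{n^2}, \tag{2.10}$$
uniformly in $i\in S$.

*The second group.* Arrange the indices outside $S$ on a circle. Going round it repeatedly, take $k$ consecutive blocks $S_1,\dots,S_k$ of length $k$. Each index is covered at least $\lfloor k^2/(n-k)\rfloor\sim k^2/n$ times. For each $l$ take a division equal to $1$ on $S_l$ and $-1$ on $S$. Take also the division obtained from it by reversing the signs on $S\cup S_l$.

Now fix $t$ and suppose that $Q(\beta)\le t$ and $|v|\ge\delta$. The following bounds are uniform over such $\beta$.

Since $\sum_{i,l}(e^Ts^{il})^2=O_p(kn)$, the first terms in $Q$ give
$$\sum_{i,l}(v^TX^Ts^{il})^2=O_p(kn)\tau^2.$$
By (2.10), $\sum_{i\in S}(X_i^Tv)^2=o_p(k)\tau^2$. Therefore
$$\sum_{i\in S}r_i^2=k\sigma^2+o_p(k)\tau^2,\qquad \sum_{i\notin S}r_i^2=(1+o_p(1))n\tau^2 .$$
It follows that
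$$\frac1k\sum_{l=1}^k\Big(\sum_{i\in S_l}r_i^2-\sum_{i\in S}r_i^2\Big)\ge k|v|^2-o_p(k)\tau^2 .$$

Each summand on the left is half the difference of the values of $\sum s_ir_i^2$ for a pair of divisions. By the Schwarz inequality and $Q(\beta)\le t$, the left-hand side is $O_p(\sqrt n)\tau^2$. But $|v|^2/\tau^2$ is bounded away from zero and $k/\sqrt n\to\infty$. Hence, with probability tending to one, no such $\beta$ exists. ∎

**Remark 3.** With the divisions of part (ii), every estimator $\hat\beta$ satisfying $Q(\hat\beta)=O_p(1)$ is consistent. So choosing the smallest $Q$ from a list of estimates is consistent whenever the list contains one such estimate. The list may depend on the data in any way.

## 3. EXAMPLES

**Example 1.** Divide the data at the median of $X_i^Tz$ for a fixed direction $z$, and take $v$ orthogonal to $z$. The variables $e_i+X_i^Tv$ are i.i.d. and independent of the division. A permutation test comparing the halves therefore rejects with unconditional probability at most its level, for all $n$ and $|v|$. The division by length in Theorem 2 removes this defect, but Theorem 1 shows that it cannot give consistency when $n=o(p^2)$.

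**Example 2.** Let $\mathcal K$ be a square integrable kernel, $c_n$ any bandwidth, and $\Phi(y)=c_n^{-1}\mathcal K((\cdot-y)/c_n)\in L^2(R)$. Then
$$T_s=\frac n4\int(\hat f_+-\hat f_-)^2 ,$$
where $\hat f_\pm$ are the kernel estimates in the two halves. Up to a factor of 2, this is the statistic by which [15] approximates the weighted Hellinger distance. The corresponding centring constant is $c_n^{-1}\int\mathcal K^2$.

Under the conditions of Theorem 3,
$$E\,T_s(\beta^0-\delta u)\le(1+\varepsilon_n)\,c_n^{-1}\int\mathcal K^2$$
for each of the $o(\sqrt n)$ divisions, all error distributions and all $\delta$. Independent copies of $u$ are asymptotically orthogonal, since their inner product has variance $\operatorname{tr}B^2\to0$. Thus the bound applies to fits that are far from the truth and also far from each other.

## 4. CONCLUSIONS

For normal carriers and errors, comparison of the residuals in two halves becomes a reliable test only when $n$ is at least of order $p^2$. From $n\ge C_0p^2$ on, one division is enough, and no partition into a bounded number of comparable cells improves the order of the critical distance. For $p^{1+\gamma}\le n=o(p^2)$, the number of separately evaluated divisions that is needed is of order $\sqrt n$.

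Several cases are not covered. We have not determined the constant at which the change occurs when $n$ is proportional to $p^2$. The lower bounds do not apply to divisions chosen with the help of the responses. Theorem 3 and Theorem 4(i) concern statistics computed from one division at a time, and say nothing about joint use of a growing number of cells. The proofs also use normality of the carriers.
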